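# Geodesic distances on tightly wound manifolds

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum prove that shortest paths in a neighbourhood graph approximate the geodesic distances of a submanifold $M^d\subset\mathbb R^n$. This is the step on which Isomap [2] depends. Their hypotheses involve two parameters of the embedding: the minimum radius of curvature $r_0$, and the minimum branch separation $s_0$, which measures how close $M$ comes to itself. Edges are kept shorter than $s_0$, since one edge between branches can ruin the distances [3]. The density of the data must then be at least of order $s_0^{-d}$.

Later work on topology [4] and on optimal distance estimates [5, 6] merges the two parameters into the reach, which is comparable to $\min(r_0,s_0)$. The requirement $s_0^{-d}$ remains.

We keep the parameters apart and ask: *how much data does a small branch separation really cost?* A Swiss roll with many turns has mild curvature, but its layers nearly fill a solid region. We show that it can be unrolled from a sample whose spacing is far larger than the gap between layers.

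**Branch Separation Theorem.** *Take $r_0=1$ and let $s=s_0\to0$. Up to constant factors, the following are the thresholds for constructing a graph from the data whose distances approximate all geodesic distances away from the boundary.*

| Data | Class of manifolds | Threshold |
|---|---|---|
| any $\delta$-dense set | closed, codimension at least 2 | $\delta\asymp s$ |
| any $\delta$-dense set | closed hypersurfaces | $\delta\asymp s^{1/2}$ |
| Poisson, density $\alpha$ | any codimension | $\alpha\asymp s^{-d/2}\log(1/s)$ |
| Poisson, density $\alpha$ | intrinsically flat hypersurfaces | $\alpha\asymp s^{-1/2}\log(1/s)$ |

In the Poisson cases the density may vary by a bounded factor, and the volume may be as large as a power of $1/s$. Main Theorems A to D give the precise statements.

The last line is our principal result. Flatness is the hypothesis under which Isomap recovers coordinates, and for hypersurfaces it removes the dimension from the exponent.

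The closest earlier work is by Arias-Castro, Chen and Lerman [7]. They separate a fixed number of surfaces, each with reach bounded below, when the gaps are much larger than the square of the sample spacing. The exponent $d/2$ and the use of thin slabs are theirs; slab counts are also used in [8] to reject clutter. Our third line allows arbitrarily many layers and identifies the logarithm. Greengard and Stucchio [9] reconstruct plane curves from samples of spacing $\sqrt s$ when tangents are supplied. Our second line needs no tangents. We know of no precedent for the fourth line.

Section 1 reduces the problem to finding a graph with no edges between branches. Sections 2, 3 and 4 construct such graphs, and Section 5 proves the lower bounds. The geometric lemma behind the flat case is proved in the Appendix.

## 1 Branches and clean graphs

Let $M\subset\mathbb R^n$ be a compact connected smooth $d$-manifold, possibly with boundary and corners, and let $d_M$ be its geodesic distance. We call $M$ *$s$-regular* if

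1. every unit-speed geodesic satisfies $\|\ddot\gamma\|\le1$;
2. $\|x-y\|<s$ implies $d_M(x,y)\le\pi$.

In the notation of [1], this holds when $r_0$ is the unit of length and $s\le s_0$.

**Convention.** Throughout, $M$ is $s$-regular. Positive constants $c,C$ depend only on $n$ and on the density ratio $A$ of Section 3, and $s$ is smaller than such a constant. We write $B_t$ for the open ball of radius $t$ about $0\in\mathbb R^d$, and $|Q|$ for Lebesgue measure.

To exclude boundary effects we fix a known *window* $W\subset\mathbb R^n$ at distance at least $10$ from $\partial M$. When $M$ is closed, $W=\mathbb R^n$. The data form a *$\delta$-sample* if every point of $M\cap W$ is within geodesic distance $\delta$ of a data point. Our graphs have as vertices the data points in $W$. The graph distance $d_G$ is computed with Euclidean edge lengths.

**Definition.** A graph $G$ is *$\lambda$-accurate* if $d_G\ge(1-\lambda)d_M$ for all pairs of vertices, and $d_G\le(1+\lambda)d_M$ for all pairs joined by a shortest path whose Euclidean $1$-neighbourhood lies in $W$.

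We use three results of [1]. Their proofs are local, and we state them in local form.

* **(F1)** (Lemma 3.) If $x$ is within distance $5$ of $W$ and $\ell=d_M(x,y)\le\pi$, then $\|x-y\|\ge\ell\max(2/\pi,\,1-\ell^2/24)$.
* **(F2)** (Theorem 2.) Let $4\delta<\epsilon$. Suppose that every point of a shortest path between vertices $x,y$ is within geodesic distance $\delta$ of a vertex, and that $G$ joins any two such vertices with $d_M\le\epsilon$. Then $d_G(x,y)\le(1+4\delta/\epsilon)d_M(x,y)$.
* **(F3)** (Sampling Lemma.) Let $V\ge\max(1,\operatorname{vol}M)$ and $\delta\le c$. A Poisson process of density at least $C\delta^{-d}\log(V/\mu\delta)$ is a $\delta$-sample with probability at least $1-\mu$.

Call a graph *$\delta$-clean* if it joins every pair with $d_M\le5\delta$ and no pair with $d_M>\pi$.

**Proposition 1.** *Let $G_0$ be a $\delta$-clean graph on a $\delta$-sample, where $\delta\le c$. Let $G$ join $x$ to $y$ whenever $d_{G_0}(x,y)\le2\delta^{1/3}$. Then $G$ is $4\delta^{2/3}$-accurate.*

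**Proof.** By (F1), $d_M\le(\pi/2)d_{G_0}$. So the edges of $G$ have $d_M\le\pi\delta^{1/3}$, and (F1) gives the lower bound.

Now take a shortest path whose $1$-neighbourhood lies in $W$. By (F2) for $G_0$ with $\epsilon=5\delta$, two vertices within $\delta$ of the path are joined in $G$ whenever $d_M\le\delta^{1/3}$. Apply (F2) to $G$ with $\epsilon=\delta^{1/3}$. □

It therefore suffices to construct clean graphs. For this we need a local picture of the branches.

Choose orthonormal coordinates $(u,z)\in\mathbb R^d\times\mathbb R^{n-d}$ with origin in $W$. The *tilt* of $p\in M$ is the largest angle between $T_pM$ and the plane $z=0$. Given constants $\rho$ and $C_0$, put $Z=\{|u|<\rho,\ |z|<\rho\}$. A *sheet* is a subset of $M$ which meets $Z$ and is the graph of a smooth function $g$ on $B_\rho$ with $\|Dg\|\le2$ and $\|D^2g\|\le C_0$. A sheet is open in $M$, and a path in $M$ cannot leave it while $|u|<\rho$.

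**Sheet Lemma.** *The constants can be chosen, with $C_0\rho\le1$ and $\rho\le1/10$, so that the following hold.*

1. *Every point of $M\cap Z$ with tilt at most $\pi/3$ lies on a sheet.*
2. *If $g$ defines a sheet, $(u,z)\in M$ and $|z-g(u)|<s$, then $z=g(u)$. Distinct sheets differ by at least $s$ everywhere.*
3. *If $n=d+1$ and some point of $M\cap Z$ has tilt at most $\pi/4$, then every point of $M\cap Z$ lies on a sheet.*
4. *Let $Q\subset B_\rho$ be a ball or box of width at least $s$, and let $h\le s/10$. The points of $M\cap\{u\in Q,\ |z|\le h\}$ with tilt greater than $\pi/4$ have volume at most $C(h/s)|Q|$.*

**Proof.** (1) Tangent planes turn at a bounded rate along paths in $M$. Hence the local inverse of the projection to $z=0$ extends to a ball of fixed radius, with slope at most $2$. The curvature bound gives the bound on $D^2g$.

(2) By regularity and (F1), the two points are joined by a geodesic of length $\ell\le\pi s/2$, which starts tangent to the sheet. Its horizontal displacement is zero, but is also at least $\ell/\sqrt5-\ell^2/2$. So $\ell=0$. It follows that the set where two sheets agree is both open and closed.

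(3) Let $p,p'\in M\cap Z$ be at distance $t$, with tangent planes at angle $\varphi$. Over $T_pM$, the manifold contains a graph of height at most $C|u|^2$ on a ball of fixed radius. The steepest geodesic through $p'$ has height $\pm\sqrt t\sin\varphi+O(t)$ at times $\pm\sqrt t$. It cannot cross the graph, so $\sin\varphi\le C\sqrt t$. Decrease $\rho$ until this forces $\varphi\le\pi/12$, and apply (1).

(4) Cover the region by $C|Q|/s^d$ sets of diameter less than $s$. Suppose one of them contains a point $p$ of tilt greater than $\pi/4$. All its points of $M$ lie in the geodesic ball of radius $2s$ about $p$. In tangent coordinates on that ball, some component of $z$ has a directional derivative at least $1/2$. So the part with $|z|\le h$ has volume at most $Cs^{d-1}h$. □

## 2 Arbitrary samples

Let $M$ be a closed hypersurface, and suppose the data form a $\delta$-sample with $\delta=c\sqrt s$. Write $N(x)$ for the set of data points $y$ with $\|y-x\|\le5\delta$ and $d_M(x,y)\le\pi$. These sets define a $\delta$-clean graph, which is connected by (F2). We find them by starting at an outermost point and following the manifold from there.

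**Lemma 2.** *Let $x$ be a data point, and let $\nu$ be a unit vector whose projection to $T_xM$ has length $\theta$. Then*
$$2\delta\theta-C\delta^2\le\max_{y\in N(x)}\langle\nu,y-x\rangle\le5\delta\theta+C\delta^2 .$$

**Proof.** Every point of $N(x)$ is within $C\delta^2$ of the tangent plane at $x$. This gives the upper bound. For the lower bound, let $e$ be a unit tangent vector with $\langle\nu,e\rangle=\theta$. Follow the geodesic in direction $e$ for length $3\delta$, and take a data point $y$ within $\delta$ of its end. Then $y\in N(x)$, and the tangential part of $y-x$ is within $\delta+C\delta^2$ of $3\delta e$. □

**Main Theorem A.** *There is a rule which, given any $c\sqrt s$-sample of a closed $s$-regular hypersurface, produces a $4s^{1/3}$-accurate graph.*

**Proof.** Suppose we know a unit vector $\nu$ whose tangential part at the data point $x$ has length at most $C'\delta$. Take $\nu$ as the vertical direction at $x$. The sheet through $x$ contains $N(x)$, and has height $O(\delta^2)$ over $|u|\le5\delta$. This height is less than $s/2$ if $c$ is small in terms of $C'$. Part 2 of the Sheet Lemma then shows that $N(x)$ consists of the data points $y$ with
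$$\|y-x\|\le5\delta,\qquad|\langle\nu,y-x\rangle|\le s/2 .$$
So we can compute $N(x)$.

Now replace $\nu$ by a unit vector minimising the maximum in Lemma 2. Comparing with the true normal, we see that the new vector has tangential part $O(\delta)$ at $x$, and hence at every point of $N(x)$. The implied constant does not depend on $C'$. For a suitable $C'$ we can therefore repeat the step at every neighbour of $x$, and errors do not accumulate.

To begin, take any unit vector $\nu$ and a data point $x$ maximising $\langle\nu,x\rangle$. The maximum in Lemma 2 is zero, so $\theta=O(\delta)$. By connectedness we reach every data point, and Proposition 1 applies. □

## 3 Random samples

From now on the data form a Poisson process whose density satisfies $\alpha_0\le\alpha\le A\alpha_0$. The rules may use $\alpha_0$ and $A$, as well as $d$, $s$ and $W$. Let $V\ge\max(1,\operatorname{vol}M)$ and $0<\mu\le1/2$.

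Let $\mathcal S$ be the family of subsets of $\mathbb R^n$ that are Boolean combinations of at most $k$ polynomial inequalities of degree at most $k$. We fix $k=k(n)$ large enough to include the sets used below. Write $\#S$ for the number of data points in $S$.

**Counting Lemma.** *Let $0<v\le1/2$ and $\alpha_0\ge Cv^{-1}\log(V/\mu v)$. With probability at least $1-\mu/2$, every $S\in\mathcal S$ satisfies*
$$\operatorname{vol}(M\cap S)\le\frac{2\,\#S}{\alpha_0}+v,\qquad\frac{\#S}{\alpha_0}\le2A\operatorname{vol}(M\cap S)+v.\tag{1}$$

**Proof.** The family $\mathcal S$ has bounded VC dimension [10, §10.3]. Put $m=\int_M\alpha$ and $L=\log(A\alpha_0V/\mu)$. With probability at least $1-\mu/4$, the total number $N$ of points satisfies $|N-m|\le m/10+CL$.

Given such an $N$, the points are independent with law $P=\alpha/m$. The relative deviation inequalities of Vapnik and Chervonenkis [11, Theorem 5.1] give
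$$|\#S-NP(S)|^2\le CL\max(\#S,NP(S))\quad\text{for all }S\in\mathcal S,$$
with probability at least $1-\mu/4$. So each of $\#S$ and $mP(S)$ is at most twice the other plus $CL$. The hypothesis ensures that $CL\le\alpha_0v$. □

Fix a small constant $\beta$, and put $h=\beta s$ and $\epsilon=\sqrt h$. A *slab* at $x\in W$ is a set $\{|u|\le\epsilon,\ |z|\le h\}$, in any orthonormal coordinates centred at $x$. A slab may cut a very large number of branches. The next lemma says that their total volume is then small.

**Slab Lemma.** *For every slab $S$, either $M\cap S$ lies on one sheet, or $\operatorname{vol}(M\cap S)\le C\beta\epsilon^d$. Here $C$ does not depend on $\beta$.*

**Proof.** Part 4 of the Sheet Lemma handles the points of tilt greater than $\pi/4$. Let $p=(u_p,z_p)$ be any other point of $M\cap S$, and let $g$ define its sheet. Put
$$\theta_p=\|Dg(u_p)\|,\qquad t_p=\min\left(\epsilon,\frac{s}{20\theta_p}\right).$$
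On the ball $B(u_p,5t_p)$ we have $|g|\le h+s/4+C\epsilon^2<s/2$. By part 2 of the Sheet Lemma, this sheet contains all of $M\cap S$ above that ball. If some $t_p$ equals $\epsilon$, the first alternative holds.

Otherwise $\theta_p=s/(20t_p)\ge\epsilon/(20\beta)$ for every $p$, while $Dg$ varies by at most $C\epsilon$ on the ball. So some component of $g$ has a directional derivative at least $\theta_p/2$ throughout the ball. The part of $M\cap S$ above it has volume at most
$$Ct_p^{d-1}h/\theta_p\le C\beta t_p^d .$$
By the Vitali covering lemma, there are disjoint balls $B(u_p,t_p)$ whose fivefold enlargements cover all the points $u_p$. They lie in $B_{2\epsilon}$, so $\sum t_p^d\le(2\epsilon)^d$. □

**Main Theorem B.** *Let $M$ be $s$-regular, of any codimension, and suppose that*
$$\alpha_0\ge Cs^{-d/2}\log(V/\mu s).$$
*There is a rule which produces a $4s^{1/3}$-accurate graph with probability at least $1-\mu$.*

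**Proof.** Put $K=\alpha_0|B_{\epsilon/3}|/4$. Join $x$ to $y$ whenever some slab at $x$ contains $y$ and at least $K$ data points.

Take $v=\beta\epsilon^d$ and $\delta=\epsilon/5$. With probability at least $1-\mu$, the inequalities (1) hold and the data form a $\delta$-sample.

The tangent slab at $x$ contains the geodesic ball of radius $\epsilon$, which has volume at least $|B_{\epsilon/3}|$. By (1) it contains at least $K$ data points. On the other hand, a slab satisfying the second alternative of the Slab Lemma contains at most $C\beta\alpha_0\epsilon^d$ points, which is less than $K$ for small $\beta$. So the graph is $\delta$-clean, and Proposition 1 applies. □

## 4 Flat hypersurfaces

Now let $n=d+1\ge3$ and let $M$ be intrinsically flat. (The case $d=1$ is covered by Main Theorem B.) By the Gauss equation, the Hessian of every sheet has rank at most one.

Call a smooth function $g$ *ruled* on a ball if the ball is partitioned into hyperplane sections, called *rulings*, on each of which $Dg$ is constant.

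**Ruling Lemma.** *If $D^2g$ has rank at most one on $B_1$, then $g$ is ruled on $B_c$.*

**Proof.** We use the following result of Hartman and Nirenberg [12, Lemma 2]. Through each point where $D^2g\ne0$ there passes a full hyperplane section of $B_1$ on which $Dg$ is constant and $D^2g\ne0$. Its direction is the kernel of $D^2g$, so distinct sections are disjoint.

Consider the sections that meet $B_c$. If there are none, $g$ is affine on $B_c$. Otherwise, being disjoint, they are nearly parallel. After a rotation they have the form $u_d=t+\theta(t)\cdot u'$, where $u=(u',u_d)$ and $t$ ranges over some set of reals. Disjointness over $|u'|\le1/2$ shows that $\theta$ is $2$-Lipschitz.

Extend $\theta$ to a $2$-Lipschitz function on $\mathbb R$. The resulting hyperplanes partition $B_c$, and $D^2g$ vanishes on the added ones inside $B_c$. □

Thus each sheet is nearly affine on planks of width $\sqrt s$ whose other sides have constant length. These have volume of order $\sqrt s$, which suggests the density $s^{-1/2}$.

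However, the Slab Lemma fails for planks. Consider a stack of staircases $z=\phi(u_1)+js$, with steps of height $s$ and risers of width about $\sqrt s$. A plank running in the $u_1$ direction may be almost filled by treads of different sheets. The gaps between the treads are too small to be seen in the data inside that plank. We therefore test whole patches of constant size.

**Definition.** A *patch* at a data point $x$ is a flat hypersurface $\Sigma$ which, in some orthonormal coordinates centred at $x$, is the graph of a smooth $f:B_\rho\to\mathbb R$ with $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le C_0$. Given $v>0$, the patch *fits* if

* no data point $(u,z)$ has $u\in B_\rho$ and $0<|z-f(u)|<s$;
* $\operatorname{vol}(\Sigma\cap S)\le2\,\#S/\alpha_0+v$ for every $S\in\mathcal S$.

The following deterministic result prevents a fitting patch from passing between sheets. Its proof is in the Appendix.

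**Patch Lemma.** *For $d\ge2$ and $0<\eta\le1$ there are $R\ge1$ and $c_0>0$ with the following property. Let $0<s\le1$ and $v=c_0\sqrt s$. Let $f,g_1,\dots,g_N$ be ruled on $B_R$, with Hessians of norm at most $1$, and with $|g_i-g_j|\ge s$ for $i\ne j$. Write*
$$|S|_f=|\{u:(u,f(u))\in S\}|,\qquad|S|_g=\sum_j|\{u:(u,g_j(u))\in S\}| .$$
*Suppose that every $S\in\mathcal S$ contained in $\{u\in B_R,\ |z-f(u)|<s\}$ satisfies*

*(a) $|S|_g\le v$ if $S$ misses the graph of $f$;*

*(b) $|S|_g\ge\eta|S|_f-v$.*

*Then $|f(0)-g_j(0)|\le s/4$ for some $j$.*

**Main Theorem C.** *Let $M$ be an intrinsically flat $s$-regular hypersurface, and suppose that*
$$\alpha_0\ge Cs^{-1/2}\log(V/\mu s).$$
*There is a rule which produces a $4s^{1/(3d)}$-accurate graph with probability at least $1-\mu$.*

**Proof.** Let $v$ be a sufficiently small multiple of $\sqrt s$, and let $\delta=s^{1/(2d)}$. With probability at least $1-\mu$, the inequalities (1) hold and the data form a $\delta$-sample. Assume both.

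The rule chooses a fitting patch at each vertex $x$, and joins $x$ to the vertices on that patch within distance $\rho/4$ of $x$. A fitting patch exists: the sheet through $x$ over $T_xM$ fits, by the Sheet Lemma and (1).

Let $\Sigma$ be any fitting patch, given by $f$. By (1),
$$\operatorname{vol}(\Sigma\cap S)\le4A\operatorname{vol}(M\cap S)+3v\quad\text{for all }S\in\mathcal S.\tag{2}$$

We first check that $M$ consists of sheets in the coordinates of $\Sigma$. Both $f$ and $Df$ vanish on the ruling through the origin. So $|f|\le h=\beta s$ on a box $Q$ with one side of order $\sqrt h$ and the others of order $1$. For $S=Q\times[-h,h]$, inequality (2) gives $\operatorname{vol}(M\cap S)\ge|Q|/(8A)$, provided $v/\sqrt h$ is small. For small $\beta$, part 4 of the Sheet Lemma shows that $M\cap S$ has a point of tilt at most $\pi/4$. By part 3, every point of $M\cap Z$ lies on one of finitely many sheets $g_j$.

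Now let $S\in\mathcal S$ lie in $\{u\in B_\rho,\ |z-f(u)|<s\}$, which is a subset of $Z$. Then $|S|_g\le\operatorname{vol}(M\cap S)\le3|S|_g$. If $S$ misses $\Sigma$, it contains no data, and (1) gives (a). Inequality (2) gives (b) with $\eta=1/(12A)$.

Fix $u_0\in B_{\rho/2}$. By the Ruling Lemma, $f$ and all the $g_j$ are ruled on a ball of constant radius about $u_0$. Dilate this ball onto $B_R$, leaving heights unchanged. The Hessians now have norm at most $1$, and $v$ is multiplied by a constant. The Patch Lemma gives $|f(u_0)-g_j(u_0)|\le s/4$ for some $j$.

Since the sheets are $s$ apart, $j$ is locally constant in $u_0$, and hence constant. Above $B_{\rho/2}$, a data point on $\Sigma$ lies on sheet $j$ by part 2 of the Sheet Lemma. In particular $x$ does. Conversely, a data point on sheet $j$ lies on $\Sigma$, because the patch fits. So the graph is $\delta$-clean, and Proposition 1 applies. □

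## 5 Lower bounds

The hypersurface examples all come from one plane curve. Take a smooth closed dumbbell, symmetric about the $z$-axis, which meets the strip $|u_1|\le20$ in the two segments $z=0$ and $z=2s$, and whose ends are large bulbs. From it we make two hypersurfaces, indexed by an exponent $p$.

* **The closed example, $p=d$.** Rotate the curve about the $z$-axis in $\mathbb R^{d+1}$.
* **The flat example, $p=1$.** Keep the arc $u_1\ge-20$ and multiply it by $[-20,20]^{d-1}$. The result is isometric to a box. Let $W$ be the ball of radius $10$ about the origin.

Choose $k\asymp s^{-p/2}$ disjoint cubes of side $C\sqrt s$ in $[0,1/d]^p$. Inside the $i$th cube choose a smooth compactly supported bump $\chi_i(u_1,\dots,u_p)\in[0,1]$, equal to $1$ on the concentric cube of half the side, with $\|D^2\chi_i\|\le1/(2s)$. For $\omega\in\{0,1\}^k$, raise both horizontal layers by $2s\sum_i\omega_i\chi_i$. The slopes are $O(\sqrt s)$, so the resulting hypersurface $M_\omega$ is $s$-regular. Its volume is at most $C$.

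A point at height $2s$ where $\chi_i=1$ belongs to the upper layer if $\omega_i=0$, and to the lower layer if $\omega_i=1$. Above $[0,1/d]^d$, points of the same layer have $d_M\le2$, while points of different layers have $d_M\ge38$. A $\tfrac12$-accurate graph tells these two cases apart.

**Main Theorem D.**

1. *There are two closed $s$-regular hypersurfaces with a common $C\sqrt s$-sample on which no graph is $\frac12$-accurate for both.*
2. *The same holds for two closed $s$-regular $d$-manifolds in $\mathbb R^{d+2}$ with a common $Cs$-sample.*
3. *In either family $M_\omega$, let the density be a constant $\alpha$ with*
$$\log(1/s)\le\alpha\le cs^{-p/2}\log(1/s).$$
*For every rule there is an $\omega$ for which the probability of producing a $\frac12$-accurate graph is $o(1)$ as $s\to0$.*

**Proof.** (1) Take the closed examples with $\omega=0$ and $\omega=(1,0,\dots,0)$. Sample densely outside the part above the first cube, and add one point at height $2s$ where $\chi_1=1$. This point changes layer between the two examples, and the other points do not.

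(2) Let $\Phi$ be the angular parametrisation of a torus of revolution in $\mathbb R^3$ with radii $10$ and $100$. Consider the closed curves $\Phi(Nt,t)$ and $\Phi(t,Nt)$. For large $N$ they have curvature less than $1$ and are $(c/N)$-regular.

Put $t_j=2\pi j/(N^2-1)$. Since $N^2\equiv1\pmod{N^2-1}$, the point $t_j$ of the first curve is the point $t_{Nj}$ of the second, and these points form a $(C/N)$-sample of both. The points with $j=0,1$ are at distance $O(1/N)$ along the first curve, and at distance at least $c$ along the second. Take $N$ to be a small multiple of $1/s$.

For $d>1$, place the torus in the half-space $x_3\ge10$, and replace each point by the sphere $\{(x_1,x_2,x_3e):e\in S^{d-1}\}$. Sample the common spheres densely. Regularity is preserved, as are distances between points with the same $e$.

(3) We use the standard device of choosing $\omega$ uniformly at random. Call $i$ *ambiguous* if exactly one data point has $(u_1,\dots,u_p)$ in the $i$th cube, and that point has $u\in[0,1/d]^d$, $\chi_i=1$ and height $2s$. These events are independent, and each has probability at least $c\alpha s^{p/2}\exp(-C\alpha s^{p/2})$. The number $k'$ of ambiguous indices therefore has mean at least
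$$c\alpha\exp(-C\alpha s^{p/2}).$$
If $\alpha s^{p/2}\le1$, this is at least $c\log(1/s)$. Otherwise it is at least $cs^{-p/4}$, provided the constant in the hypothesis is small. So $k'\to\infty$ in probability.

Given the data, the bits $\omega_i$ remain independent. Changing one bit changes the volume by $O(s^{1+p/2})$. For an ambiguous index, the likelihood ratio of the two values is therefore $\exp(O(\alpha s^{1+p/2}))$, which tends to $1$. So each value has conditional probability at most $2/3$.

An accurate graph determines the ambiguous bits up to a simultaneous flip. Its conditional probability is thus at most $2(2/3)^{k'}$. Averaging over the data and $\omega$ proves the claim. □

These arguments apply to any estimate of the distances, whether or not it comes from a graph. Part 2 is matched by the $\epsilon$-rule of [1] with $\epsilon=s$, which is $\delta$-clean when $5\delta<s$.

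## 6 Concluding Remarks

A Swiss roll in $\mathbb R^3$ with $T$ turns between two fixed radii has area of order $T$ and branch separation of order $1/T$. The guarantees in terms of $s_0$ or the reach require about $T^3\log T$ points. Main Theorem B requires $T^2\log T$, and Main Theorem C requires $T^{3/2}\log T$. The resulting distances can be passed to multidimensional scaling as in [1, §6].

Some exclusion of the boundary is necessary in Main Theorem C. Roll a rectangle into a cylinder, leaving a slit of width $s$. Samples from two such cylinders, with slits in different places, can be coupled to agree with probability $1-O(\alpha s)$. So distances near the slit cannot be found when $\alpha\ll1/s$. The excluded margin can nevertheless be thin. If $M$ is geodesically convex, (F1) allows any length between $s_0$ and $r_0$ to serve as the unit.

Our results concern noise-free data and the amount of it that is needed. The rule in Section 4 searches over all flat patches, and we claim no efficient implementation. We also leave open the threshold for flat manifolds of higher codimension. The dimension of their rulings suggests the exponent $\frac12\min(d,n-d)$.

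## Appendix: Proof of the Patch Lemma

Hypotheses (a) and (b) concern sets of bounded complexity, so they are useful only where $f$ is close to a simple function. We grow a strip around one ruling of $f$, on which the graph of $f$ stays close to a quadric. If the sheets in contact with the strip are ruled along it, then one sheet must fill it. If they are ruled across it, we have an approximately doubly ruled surface. A stable form of the classical fact that such surfaces are quadrics then lets us double the width of the strip.

From here on, $x$ and $y$ denote coordinates: $u=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and $x=(x_1,x')$. When $d=2$, the variable $x'$ is absent. Put $a=10\sqrt d$. Constants depend only on $d$ unless a subscript shows otherwise.

Suppose a function is ruled on $B_R$, and rotate so that its ruling through the origin is $y=0$. Since rulings are disjoint, the one through $(0,t)$, for $|t|\le R/10$, has the form
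$$y=t+\theta(t)\cdot x,\qquad\theta(0)=0,\qquad|\theta(t)-\theta(t')|\le2|t-t'|/R.\tag{3}$$
On any fixed bounded region, the map $(x,t)\mapsto(x,y)$ is therefore bi-Lipschitz, with constant tending to $1$ as $R\to\infty$. We use this whenever we integrate over rulings.

**Definition.** A smooth function $q$ on a convex set is a *quadric function* if, for some polynomial $F(u,z)$ of degree at most two,
$$F(u,q(u))=0,\qquad1\le\partial_zF(u,q(u))\le2 .$$

This class contains the affine functions. It is preserved by affine substitutions, by adding affine functions, and by multiplication by constants. The graph of $q$ is the set $\{F=0,\ \partial_zF>0\}$ above its domain. By quantifier elimination, sets defined by bounds on $|z-q(u)|$ over a ball therefore have bounded complexity, and we include them in $\mathcal S$.

Quadric functions satisfy inequalities of Markov and Remez type.

**Quadric Lemma.** *Let $q$ be a quadric function.*

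1. *Suppose its domain is an interval $I$, and $|q|\le H$ at three points at least $\sigma|I|$ apart. Then $|q|+|I||q'|+|I|^2|q''|\le C_\sigma H$ on $I$.*
2. *If its domain is a box and $q\not\equiv0$, then $|q|>\frac12\max|q|$ on at least a fraction $c$ of the box.*
3. *If its domain is a cube and $\max|q|\ge2H>0$, then $|\{|q|\le H\}|\le C\,|\{H<|q|\le2H\}|$.*

**Proof.** (1) Put $J(t)=\partial_zF(t,q(t))$. Differentiating $F(t,q(t))=0$ three times gives $Jq'''+3J'q''=0$. So $J^3q''$ is constant, and $|q''|$ varies by a factor of at most $8$. The second divided difference at the three points is a value of $q''/2$. This bounds $q''$ everywhere, and the other bounds follow.

(2) Rescale the box to a unit cube. Part 1, applied along coordinate lines, gives $|Dq|\le C\max|q|$. The claim follows by looking near a maximum point.

(3) Around each point where $|q|\le H$, grow a cube until the maximum of $|q|$ on its intersection with the domain first equals $2H$. This intersection is a box whose volume is comparable to that of the grown cube. By part 2, a fixed fraction of it has $H<|q|\le2H$. Now apply the Vitali covering lemma. □

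Put $Q=[-5a,5a]^d$.

**Grid Lemma.** *For each $\sigma>0$ there are $\kappa>0$ and $C_\sigma$ with the following property. Consider hyperplanes*
$$\ell_i=\{y=t_i+\theta_i\cdot x\}\quad(i=1,2,3),\qquad m_k=\{x_1=\xi_k+\omega_k\cdot(x',y)\}\quad(k=1,2),$$
*where $|\theta_i|,|\omega_k|\le\kappa$ and $t_i,\xi_k\in[-3,3]$. Suppose that the $t_i$ are at least $\sigma$ apart, as are the $\xi_k$. Let $f_i$ and $G_k$ be affine functions on $\ell_i$ and $m_k$, with $|f_i-G_k|\le h$ on $\ell_i\cap m_k\cap Q$, where $h>0$. Then some quadric function $q$ on $Q$ satisfies $|q-f_i|\le C_\sigma h$ on $\ell_i\cap Q$ for each $i$.*

**Proof.** Suppose not. For each $N$, take a configuration with $\kappa=1/N$ for which no $q$ achieves the bound $Nh$. Let $\tau$ be the error of the best uniform approximation to all five functions, inside $Q$, by a single affine function. Then $\tau>Nh$. Subtract that affine function and divide by $\tau$. Now $\tau=1$ and $h\to0$, and along a subsequence the configurations converge.

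In the limit $f_i(\xi_k,x')=G_k(x',t_i)$. So all five functions have the same coefficient of $x'$, and the other two coefficients of $f_i$ are affine in $t_i$. The five functions are therefore restrictions of $T+\gamma x_1y$, with $T$ affine. Since $\tau=1$, we have $\gamma\ne0$. Subtract $T$ throughout the sequence.

Define affine functions on $\mathbb R^{d+1}$ by
$$n_k=x_1-\xi_k-\omega_k\cdot(x',y),\qquad Z_k=z-G_k(x',y).$$
On the graph of $f_i$ over $\ell_i\cap Q$, we have $|Z_k|\le h$ wherever $n_k=0$. Hence $Z_k=b_{ik}n_k+O(h)$ on that graph, with $b_{ik}\to\gamma t_i$. Consider the quadratic polynomial
$$F=\det\begin{pmatrix}Z_1Z_2&Z_1n_2&n_1Z_2&n_1n_2\\ b_{11}b_{12}&b_{11}&b_{12}&1\\ b_{21}b_{22}&b_{21}&b_{22}&1\\ b_{31}b_{32}&b_{31}&b_{32}&1\end{pmatrix}.$$
On the graph of $f_i$, the first row is $n_1n_2$ times row $i+1$, up to $O(h)$. So $F=O(h)$ there.

In the limit, subtract the third column from the second. This shows that $F$ is a nonzero Vandermonde determinant times
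$$\pm(Z_1n_2-n_1Z_2)=\pm(\xi_1-\xi_2)(z-\gamma x_1y).$$
After multiplication by a fixed constant, the coefficients of $F$ thus converge to those of $\frac32(z-\gamma x_1y)$. For large $N$ we have $1\le\partial_zF\le2$ on any given bounded set. So $F=0$ defines a quadric function $q$ on $Q$ near $\gamma x_1y$, with $|q-f_i|=O(h)$ on $\ell_i\cap Q$. This contradicts the choice of the sequence. □

**Proof of the Patch Lemma.** We use two heights, $h$ and $H=C_1h$, where $C_1\ge10^4a^2$. The parameters are chosen in the following order, each in terms of $\eta$ and its predecessors: first $\sigma$, defined in Step 1; then $C_1$ and $R$, large; then $h/s$, small; finally $c_0$, small. In particular $v/\sqrt h$ is as small as we wish.

Subtract an affine function from $f$ and all the $g_j$, and rotate, so that $f$ and $Df$ vanish on the ruling $y=0$. Then $|f|\le y^2/2$.

For $\sqrt H/a\le w\le1$, the *view at width $w$* is obtained by replacing each function $g(x,y)$ by $g(x,wy)$. In this view the functions are still ruled on $B_R$, and
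$$|f|\le w^2y^2/2,\qquad|\partial_y^2f|\le w^2,\qquad|\partial_y^2g_j|\le w^2 .$$
Hypotheses (a) and (b) hold with $v/w$ in place of $v$. Note that $v/w\le av/\sqrt H$ is small.

Call $w$ *tame* if, in this view, some quadric function $q$ on $B_a$ satisfies $|f-q|\le H$. The width $\sqrt H/a$ is tame, with $q=0$.

Suppose the conclusion of the lemma fails. We show that if $w$ is tame, then $w\le1/2$ and $2w$ is tame. Repeated doubling then gives a contradiction. So fix a tame $w$ with its function $q$, and work in the view at width $w$.

*Step 1. Many rulings of the sheets stay close to $q$.* Put $e_j=g_j-q$ and
$$E_j=\{u\in B_1:|e_j|\le H\},\qquad E_j'=\{u\in B_a:H<|e_j|\le4H\}.$$
Since $|f-q|\le H$ and $5H<s$, hypotheses (b) and (a) give
$$\sum_j|E_j|\ge\eta|B_1|/2,\qquad\sum_j|E_j'|\le v/w.\tag{4}$$

For each $j$, use the rotated coordinates (3) belonging to $g_j$. For $|t|\le2$, consider the piece of ruling $t$ above the cube $[-1,1]^{d-1}$. These pieces cover $B_1$ and lie in $B_{a/2}$. Let $\psi_j(t)$ be the maximum of $|e_j|$ on the piece. This is continuous in $t$. Put $T_j=\{t:\psi_j(t)<2H\}$.

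On each piece $e_j$ is a quadric function. Apply part 3 of the Quadric Lemma for $t\notin T_j$ and integrate. This gives $|E_j|\le C|T_j|+C|E_j'|$. By (4),
$$\sum_j|T_j|\ge32\sigma,\qquad\text{where }\sigma=c\eta\le1/2.\tag{5}$$
Also $\psi_j(0)>4H$ for every $j$, since otherwise $|f(0)-g_j(0)|\le5H\le s/4$.

*Step 2. Many of these rulings cross the strip.* Call sheet $j$ *transverse* if $w\le1/2$ and the unit normal to its ruling through the origin has $y$-component at most $R^{-1/2}$ in absolute value. We claim that every other sheet satisfies
$$\|D^2e_j\|\le CRw^2\quad\text{on }B_{a/2}.\tag{6}$$

First, $|q|\le H+a^2w^2/2\le Cw^2$ on $B_a$, so the Quadric Lemma gives $\|D^2q\|\le Cw^2$ on $B_{a/2}$. If $w>1/2$, then $\|D^2g_j\|\le1\le4w^2$. If $w\le1/2$, then $D^2g_j$ is a multiple of $\nu\otimes\nu$, where the unit normal $\nu$ to the ruling has $|\nu_y|\ge R^{-1/2}/2$ by (3). The bound on $\partial_y^2g_j$ then gives $\|D^2g_j\|\le4Rw^2$. This proves (6).

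Put $b=\sqrt H/w\le a$. Fix a sheet that is not transverse, and a component $I$ of $\{\psi_j<4H\}$. It has an endpoint $t_0$ with $\psi_j(t_0)=4H$. Put $l=\min(|I|,b)$.

Start at a point of piece $t_0$ where $|e_j|=4H$. Move parallel to the last axis of the coordinates of $g_j$, across the pieces with $t\in I$ and $|t-t_0|\le l$. This traces a segment of length comparable to $l$. On it $|e_j|\le4H$, and the second derivative is at most $CRH/l^2$ by (6). So the first derivative is at most $CRH/l$.

Hence $2H\le\psi_j\le4H$ on a subinterval of $I$ of length $cl/R$. By part 2 of the Quadric Lemma, a fixed fraction of each of these pieces lies in $E_j'$. Summing over the components $I$, we get
$$|E_j'|\ge(c/R)\min(|T_j|,b).$$

By (4), the sum of $\min(|T_j|,b)$ over the non-transverse sheets is at most $CR\,b\,v/\sqrt H$. For small $c_0$ this is less than both $b$ and $16\sigma$. So each minimum equals $|T_j|$, and these sheets contribute at most $16\sigma$ to (5). The transverse sheets therefore contribute at least $16\sigma$. In particular $w\le1/2$.

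*Step 3. The crossing rulings are nearly parallel.* Return to the coordinates of $f$. A *rung* is a full ruling of a transverse sheet $j$ whose parameter lies in $T_j$. On a rung, $g_j$ is affine, and $|e_j|<2H$ on a unit ball. Part 1 of the Quadric Lemma, applied along lines through the centre of that ball, gives
$$|g_j-f|\le CH\quad\text{on the part of the rung in }B_a.\tag{7}$$

Consider the trace of the rung on the hyperplane $y=0$, where $f$ vanishes. The trace meets $B_3$. Since $g_j$ is affine on it, (7) gives $|g_j|\le CRH<s/2$ on the whole trace in $B_R$. The sheets are $s$ apart, so rungs of different sheets have disjoint traces. Distinct rungs of the same sheet are disjoint too. Hence all traces are parallel up to an angle $O(1/R)$.

After a rotation of $x$, the rungs therefore have the form
$$m_\xi=\{x_1=\xi+\omega(\xi)\cdot(x',y)\},\qquad|\omega(\xi)|\le CR^{-1/2},\qquad\xi\in\Xi\subset[-3,3],$$
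with distinct rungs having distinct $\xi$. Within one sheet, $\omega$ is $O(1/R)$-Lipschitz, and the change of parameter from $t$ to $\xi$ is bi-Lipschitz with constant near $1$. Thus $|\Xi|\ge8\sigma$. Write $G_\xi$ for the restriction of the relevant $g_j$ to $m_\xi$.

*Step 4. Near misses are rare.* Let $\ell_t$, for $|t|\le4a$, be the rulings (3) of $f$. Put
$$\Delta(\xi,t)=\max\{|f-G_\xi|\text{ on }m_\xi\cap\ell_t\cap Q\}.$$
The function $f-G_\xi$ is affine on this intersection. By (7),
$$\Delta(\xi,t)\le CH<s/2\quad\text{for }|t|\le1.\tag{8}$$
Call $(\xi,t)$ a *near miss* if $4h<\Delta(\xi,t)<s/2$. Call $t$ *good* if the values of $\xi$ giving near misses have measure at most $\sigma$.

Put $b_0=\sqrt h/w\le1/100$. We claim that every interval $I\subset[-4a,4a]$ of length $b_0$ contains a good value.

Let $t_0$ be the centre of $I$. Let $\Pi$ be the parallelepiped of points of $Q$ within $b_0$ of $\ell_{t_0}$ in the $y$ direction. It contains $\ell_t\cap Q$ for all $t\in I$. On $\Pi$, the function $f$ is within $h/2$ of the affine function $T$ tangent to it along $\ell_{t_0}$. So (a) applies to
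$$S=\{u\in\Pi,\ h<|z-T(u)|<3s/4\}.$$
For a near miss with $t\in I$, we have $2h<|f-G_\xi|<s/2$ on a fixed fraction of $m_\xi\cap\ell_t\cap Q$. Above these points the sheet lies in $S$. On each sheet, $(\xi,x',t)$ are bi-Lipschitz coordinates with constant near $1$. So the near misses in $\Xi\times I$ have measure at most
$$C|S|_g\le Cv/w=Cb_0\,v/\sqrt h<\sigma b_0 .$$
This proves the claim.

*Step 5. A better quadric.* Choose good values $t_1,t_2,t_3\in[-1,1]$ at least $1/2$ apart. Remove from $\Xi$ the values giving a near miss with any of them. This leaves a set $\Xi'$ of measure at least $5\sigma$. By (8), $\Delta(\xi,t_i)\le4h$ for all $\xi\in\Xi'$.

Apply the Grid Lemma to the three rulings $\ell_{t_i}$ and two rungs from $\Xi'$ at least $\sigma$ apart. We obtain a quadric function $\tilde q$ on $Q$ with $|\tilde q-f|\le C_\sigma h$ on each $\ell_{t_i}\cap Q$.

For $\xi\in\Xi'$, each line $x'=\text{const}$ in $m_\xi$ meets these three rulings at well separated points. So does each line parallel to the $y$-axis in $Q$. Using part 1 of the Quadric Lemma on these lines, and $h\le w^2$, we get
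$$|\tilde q-G_\xi|\le C_\sigma h\ \text{ on }m_\xi\cap Q\quad(\xi\in\Xi'),\qquad|\partial_y^2\tilde q|\le C_\sigma w^2\ \text{ on }Q.\tag{9}$$

*Step 6. The function $f$ follows the new quadric.* Let $\Psi(t)$ be the maximum of $|f-\tilde q|$ on $\ell_t\cap Q$. We claim that
$$\text{if }t\text{ is good, and }|t|\le1\text{ or }\Psi(t)\le s/4,\text{ then }\Psi(t)\le C_2h,\tag{10}$$
where $C_2$ depends only on $d$ and $\sigma$.

Indeed, (8) or (9) gives $\Delta(\xi,t)<s/2$ for all $\xi\in\Xi'$. Since $t$ is good, $\Delta(\xi,t)\le4h$ on a subset of $\Xi'$ of measure at least $4\sigma$. This subset contains three values at least $\sigma$ apart. By (9), $|f-\tilde q|\le C_\sigma h$ where the corresponding rungs meet $\ell_t$. Part 1 of the Quadric Lemma, applied along the lines $x'=\text{const}$ in $\ell_t$, gives (10).

By Step 4 there is an increasing sequence of good values, running from below $-3a$ to above $3a$, with gaps between $b_0$ and $3b_0$. Suppose $\Psi\le C_2h$ at two consecutive terms. By (9),
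$$|\partial_y^2(f-\tilde q)|\le C_\sigma h/b_0^2 .$$
Linear extrapolation in $y$ then gives $\Psi\le C_3h$ within distance $3b_0$ of these terms, where $C_3$ depends only on $d$ and $\sigma$. Since $C_3h\le s/4$, statement (10) restores the bound $C_2h$ at the adjacent terms. Starting with two terms in $[-1,1]$, we proceed in both directions and obtain $\Psi\le C_3h$ on $[-3a,3a]$.

Thus $|f-\tilde q|\le C_3h$ on $B_{2a}$, which contains the ball $B_a$ of the view at width $2w$. Neither $\sigma$ nor $C_3$ depends on $C_1$, so we may have chosen $C_1\ge C_3$. Then $2w$ is tame, as required. □
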